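# Rate (1,1) in Two-Unicast-Z Networks: A One-Pass Code and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-unicast-Z networks on directed acyclic graphs with unit-capacity edges. Rate (1,1) is known to be achievable by a scalar linear code if each source reaches its own destination and no single edge is a generalized network sharing cut. We prove this with one coding rule and one extremal argument. The code works over every field, and the proof invokes no other theorem, not even max-flow min-cut. A variant of the rule covers two-unicast networks without side information, under the corresponding cut condition. We also shorten the proofs of Fahim and Cadambe's three insufficiency results for two-unicast-Z networks. The one on non-linear codes still relies on a known 10-unicast counterexample.

## I. Introduction

In a two-unicast-Z network, two independent messages travel to two destinations, and the second destination knows the first message in advance. Fahim and Cadambe [1] showed that even here the generalized network sharing (GNS) bound [8] can be loose, and that scalar codes and linear codes can fall short. At rate (1,1), however, the GNS bound is decisive. If both source-destination pairs are connected and every GNS cut has at least two edges, then a scalar linear code achieves (1,1) [1, Theorem VI.1]. This feasibility theorem is our main subject.

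The theorem is originally due to Wang and Shroff [2], for general two-unicast networks, and it has several proofs. Cai et al. [3] use max-flow min-cut and path surgery to find one of four solvable subnetworks. Shenvi and Dey [4] obtain a binary code from a case analysis of butterflies and many-handled grails. Wang, Kamath and Tse [5] treat layered linear deterministic networks, using rank conditions at critical nodes and random coding over a large field. Song et al. [6] contract the network to a region graph, label it, and reduce it further to bound the field size. For the Z case, Zeng et al. [7] analyze a recursive alignment algorithm. The proof in [1] combines the Nullstellensatz, a factorization of the transfer matrix, a degree argument and a reduction to edge-minimal networks.

In this paper, we write the code down directly. Each edge that the first session could avoid looks at one earlier edge on a path that avoids it. Whenever it has a choice, it sends something different from that earlier edge. An edge that cannot be avoided sends the first message whenever it has a choice. The verification takes one paragraph per destination and needs no disjoint paths, polynomials, generic coefficients or classification of subnetworks.

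Several ingredients are borrowed. Restoring a clean message at a bottleneck is the reset operation of [2], which also underlies the critical nodes of [5]. Separating edges that can only repeat from edges that can choose underlies the decompositions of Fragouli and Soljanin [9] and of [6]. Choosing coding vectors in topological order so as to preserve independence goes back to Jaggi et al. [10], who start from disjoint paths. Sufficiency of the binary field is also known [4], [6]. Our contribution is the comparison with a single earlier edge, together with the extremal argument showing that this is enough.

Section II gives the model. Section III proves the feasibility theorem and then removes the side information. Sections IV and V, which are independent of Section III, treat the insufficiency results. Section VI concludes.

## II. System Model

Let $\mathcal G$ be a finite directed acyclic graph with unit-capacity edges, possibly parallel. The *predecessors* of an edge are the edges entering its tail. A *path* is a sequence of edges, each a predecessor of the next. At rate (1,1) there are two source edges $s_1,s_2$, which have no predecessors, and two destination edges $t_1,t_2$.

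### A. Scalar linear codes

A scalar linear code over a field $\mathbb F$ assigns to every edge a linear form in the messages $x_1,x_2$. The edge $s_i$ carries $x_i$, and every other edge carries a linear combination of the forms on its predecessors. Let $G_{i,j}$ be the coefficient of $x_i$ on $t_j$. Since Destination 2 knows $x_1$, the code *achieves rate* (1,1) when

$$G_{1,1}\neq0,\qquad G_{2,1}=0,\qquad G_{2,2}\neq0. \tag{1}$$

### B. GNS cuts

**Definition II.1.** A *GNS cut* of a two-unicast-Z network is a set of edges that meets every path from either source to Destination 1 and every path from Source 2 to Destination 2.

### C. General rates

Sections IV and V use block codes of length $n$ over a finite alphabet $\mathcal A$. Each edge carries an element of $\mathcal A^n$. The messages $W_i\in\mathcal A^{\lceil nR_i\rceil}$ are independent and uniform. A source may have several edges, each carrying a function of its message, and a destination may read several edges. The *rate region* is the closure of the set of pairs $(R_1,R_2)$ attainable with arbitrarily small error probability. A pair is *zero-error achievable* if some code attains it with no error.

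In these two sections an edge and its symbol have the same name. "$U$ is computed from $B,C$" means that the tail of $U$ is entered only by links from the heads of $B$ and $C$. Destinations read edges through such links too. Without loss of generality, links copy their input.

## III. Feasibility of Rate (1,1): A Short Proof

The following is [1, Theorem VI.1], where the field is the algebraic closure of $\mathbb F_2$.

**Theorem III.1.** *Suppose that a two-unicast-Z network has an $s_1\to t_1$ path and an $s_2\to t_2$ path, and that every GNS cut has at least two edges. Then rate (1,1) is achievable by a scalar linear code over every field.*

### A. Proof of Theorem III.1

Discard the edges that no source reaches; they carry $0$. Order the remaining edges topologically, beginning with $s_1$ and then $s_2$. A *route* is a path from $s_1$ or $s_2$ to $t_1$, and a *bottleneck* is an edge that lies on every route. Thus $t_1$ is a bottleneck and $s_2$ is not.

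For each edge $e\ne s_1$ that is not a bottleneck, fix a route $D_e$ avoiding $e$. The *rival* of $e$ is the last edge of $D_e$ that is earlier than $e$. It exists because $D_e$ begins with a source edge other than $e$. In particular, the rival of $s_2$ is $s_1$.

**The code.** We use only the forms $x_1$, $x_2$ and $x_1+x_2$, any two of which span the third. Put $x_i$ on $s_i$, and treat the other edges $e$ in order:

1. If all predecessors of $e$ carry the same form, $e$ repeats it.
2. Otherwise $e$ can compute all three forms. If $e$ is a bottleneck, it carries $x_1$. If not, it carries $x_2$ or $x_1+x_2$, chosen to differ from the form on its rival.

Call an edge an *origin* if it is a source edge or falls under Rule 2. Two facts are immediate:

- **(a)** An origin that is $s_1$ or a bottleneck carries $x_1$. Any other origin carries neither $x_1$ nor the form on its rival.
- **(b)** On a path from a source edge, the last origin and all edges after it carry the same form.

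**Destination 1 receives $x_1$.** Let $y$ be the form on $t_1$. Take the last origin of each route, and let $e$ be the latest of these. By (b), $e$ carries $y$. Suppose that $y\ne x_1$. Then by (a), $e$ has a rival, and the rival does not carry $y$. But the last origin of $D_e$ is earlier than $e$, by the choice of $e$ and because $e\notin D_e$. So the rival is that origin or follows it on $D_e$, and it carries $y$ by (b). This contradiction gives $y=x_1$.

**Destination 2 receives $x_2$ or $x_1+x_2$.** Let $b$ be the earliest bottleneck. Since $\{b\}$ is not a GNS cut, some $s_2\to t_2$ path $Q$ avoids $b$. It avoids every later bottleneck too, for otherwise we could follow $Q$ to that bottleneck and continue to $t_1$, obtaining a route without $b$. Hence the last origin of $Q$ is neither $s_1$ nor a bottleneck. By (a) and (b), $t_2$ does not carry $x_1$.

Thus $G_{1,1}=G_{2,2}=1$ and $G_{2,1}=0$, which gives (1). ∎

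### B. Removing the side information

The proofs in [2]–[4] cover general two-unicast networks, so we show that the method does too. Each edge now has up to two rivals, and three forms still leave it a choice.

**Theorem III.2** ([2], [4])**.** *Suppose that there is an $s_i\to t_i$ path for $i=1,2$. Suppose also that, for $(i,j)=(1,2)$ and $(2,1)$, no single edge meets all paths from $\{s_1,s_2\}$ to $t_i$ and all paths from $s_j$ to $t_j$. Then, over every field, there is a scalar linear code in which $t_1$ carries $x_1$ and $t_2$ carries $x_2$.*

*Proof.* Prune and order the edges as before, and write $j=3-i$. Let $b_i$ be the earliest edge lying on all paths from $\{s_1,s_2\}$ to $t_i$. By hypothesis, some $s_j\to t_j$ path $Q_j$ avoids $b_i$. Let $P_i$ be the part of $Q_i$ from $b_i$ onward. It shares no edge with $Q_j$, since otherwise $s_j$ would reach $t_i$ without using $b_i$. We may therefore *fix* the form $x_i$ on $s_i$ and on $P_i$, for both $i$.

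Treat the other edges $e$ in order. If all predecessors of $e$ agree, $e$ repeats their form. Otherwise call $e$ *free*. For each $i$ such that $e$ is earlier than $b_i$, the choice of $b_i$ gives a path $D_{e,i}$ from a source edge to a predecessor of $b_i$ that avoids $e$. The *$i$-rival* of $e$ is the last edge of $D_{e,i}$ that is fixed or earlier than $e$. Give $e$ one of $x_1,x_2,x_1+x_2$ that none of its rivals carries.

Edges of $P_i$ after $b_i$ copy the previous edge of $P_i$. So it remains to check that $b_i$ can compute $x_i$ when $b_i\neq s_i$. This is clear unless all its predecessors carry one form $y$. In that case, consider the paths from a source edge to a predecessor of $b_i$, and call the fixed and free edges origins. On each such path, the last origin and all edges after it carry $y$.

If some of these last origins are free, let $e$ be the latest free one. The last origin of $D_{e,i}$ is then fixed or earlier than $e$. Hence $e$ and its $i$-rival both carry $y$, a contradiction. So all the last origins are fixed. The only fixed edge of $Q_i$ before $b_i$ is $s_i$, and therefore $y=x_i$. ∎

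## IV. Insufficiency of the GNS Bound and of Scalar Codes

The next theorem contains [1, Theorems VII.1 and VII.3]. The network is modelled on the instance used there, and the bound $2R_1+R_2\le4$ is theirs. We derive that bound from two inequalities.

**Theorem IV.1.** *There is a two-unicast-Z network whose smallest GNS cut has three edges and whose largest sum-rate is $5/2$. A vector linear code attains this sum-rate, while scalar linear codes attain at most $2$.*

*Proof.* Source 1 has edges $A,B$, and Source 2 has the edge $C$. The edge $U$ is computed from $B,C$, the edge $V$ from $A,C$, and the edge $Y$ from $A,U$. Destination 1 reads $V,Y$, and Destination 2 reads $U$.

A GNS cut must meet the five paths $AV$, $AY$, $BUY$, $CV$ and $CU$. No edge lies on more than two of them, so the GNS cut $\{A,B,C\}$ is a smallest one.

Measure entropy in units of $n\log|\mathcal A|$, and let $o(1)$ denote Fano terms, which vanish with the error probability. From $(A,U,V)$ one can compute $Y$, then decode $W_1$, and then decode $W_2$. Hence

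$$R_1+R_2-o(1)\le H(A,U,V)\le 2+H(V\mid A). \tag{2}$$

Since Destination 1 decodes $W_1$ from $(V,Y)$,

$$R_1-o(1)\le H(V,Y)-H(V,Y\mid W_1)\le 2-H(V\mid W_1). \tag{3}$$

Now $A$ is a function of $W_1$, $V$ is a function of $(A,W_2)$, and the messages are independent. So $H(V\mid A)=H(V\mid W_1)$, and adding (2) and (3) gives $2R_1+R_2\le4$. The edge $C$ forces $R_2\le1$, so $R_1+R_2\le5/2$. Scalar linear codes have integer rates, hence sum-rate at most $2$.

For achievability, take $n=2$, $W_1=(p,q,r)$ and $W_2=(y,z)$, and send

$$A=(p,q),\quad B=(r,0),\quad C=(y,z),$$
$$U=(r+y,\,z),\quad V=(q,y),\quad Y=(p,\,r+y).$$

Both destinations decode, and the rate is $(3/2,1)$. ∎

## V. Insufficiency of Linear Codes at Zero Error

We use the same external fact as [1]: there is a 10-unicast network in which rate $(1,\dots,1)$ is zero-error achievable, but not by a linear code of any block length over any finite field (see [11], [12] and [8]). The reduction below is also that of [1], which adapts [8]. We only shorten its verification.

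**Theorem V.1** ([1, Theorem VIII.1])**.** *There is a two-unicast-Z network in which rate (10,10) is zero-error achievable, but not by a linear code.*

*Proof.* Let $\mathcal N$ be the network just cited, with source edges $Y_i$ and destination edges $Z_i$ for $1\le i\le10$. Give Source 1 edges $A_i$ and Source 2 edges $C_i$. Let $Y_i$ be computed from $A_i,C_i$, and let a new edge $V_i$ be computed from $Z_i,C_i$. Destination 1 reads $V=(V_i)_i$, and Destination 2 reads $Z=(Z_i)_i$.

A solution of $\mathcal N$ delivers $Z_i=Y_i$. Make $\mathcal A^n$ an abelian group. Then $Y_i=A_i+C_i$ and $V_i=Z_i-C_i$ achieve (10,10).

Conversely, take a zero-error code of rate (10,10). Each of $W_1,W_2,A,C,Y,Z,V$ takes values in the same finite set, so a map between two of them is bijective once it is injective or surjective. Decodability makes $W_1\mapsto A$ and $W_2\mapsto C$ injective, so we may regard $A$ and $C$ as the messages. The decoder $V\mapsto A$ is surjective, so $V$ is a bijective function of $A$ alone.

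For fixed $C$, the map $Z\mapsto V$ is therefore surjective. It acts coordinatewise, so each $Z_i\mapsto V_i$ is bijective. Thus $Z_i$ is determined by $(V_i,C_i)$, and hence by $(A,C_i)$.

Now fix $A$. Destination 2 decodes, so both maps in $C\mapsto Y\mapsto Z$ are bijective. The first acts coordinatewise by construction, and the composite acts coordinatewise by the previous paragraph. Hence each $Z_i$ is a bijective function of $Y_i$ alone, and the code inside $\mathcal N$ solves $\mathcal N$. A linear code would thus give a linear solution of $\mathcal N$, which does not exist. ∎

## VI. Conclusion and Open Question

Feasibility of rate (1,1) follows from a single pass through the network, in which an edge compares its form with one rival, or with two when there is no side information. The argument depends on the fact that any two of the three forms determine both messages.

At rate (2,1) the cut conditions no longer suffice. The network of Section IV has individual min-cuts $2$ and $1$ and GNS bound $3$, yet it does not support that rate. We leave open whether a comparably local rule finds a scalar linear code of rate (2,1) whenever one exists.

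## References

[1] M. Fahim and V. R. Cadambe, "Linear network coding for two-unicast-Z networks: A commutative algebraic perspective and fundamental limits," arXiv:1705.02704.

[2] C.-C. Wang and N. B. Shroff, "Beyond the butterfly: A graph-theoretic characterization of the feasibility of network coding with two simple unicast sessions," *Proc. IEEE ISIT*, 2007; and "Pairwise intersession network coding on directed networks," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] K. Cai, K. B. Letaief, P. Fan and R. Feng, "On the solvability of 2-pair unicast networks: A cut-based characterization," arXiv:1007.0465.

[4] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," arXiv:0909.5268.

[5] I-H. Wang, S. U. Kamath and D. N. C. Tse, "Two unicast information flows over linear deterministic networks," arXiv:1105.6326.

[6] W. Song, K. Cai, R. Feng and C. Yuen, "The complexity of network coding with two unit-rate multicast sessions," arXiv:1007.2928.

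[7] W. Zeng, V. R. Cadambe and M. Médard, "Alignment based network coding for two-unicast-Z networks," arXiv:1502.00656.

[8] S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105.

[9] C. Fragouli and E. Soljanin, "Information flow decomposition for network coding," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] R. Dougherty, C. Freiling and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
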